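# Global Constrained Optimization by Noisy Differential Multipliers on Hyperfinite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential multiplier methods of Platt and Barr enforce constraints on an analog network with extra neurons that integrate the constraint errors. Their convergence theory for non-convex problems is local. We study these methods with bounded neurons, weak thermal noise and slow, bounded multipliers. The wiring is assumed to be hyperfinite, which includes planar graphs and finite-dimensional lattices.

For problems built from bounded, local, Lipschitz terms, we prove that the network comes within $\varepsilon$ per neuron of the global minimum of its augmented Lagrangian, with high probability and from any initial state. The parameters and the time do not depend on the size of the network. Time averages attain the augmented dual value to the same accuracy. This value is the constrained global minimum whenever an exact multiplier exists within the multiplier limits. Among bounded-degree wirings, hyperfiniteness is also necessary. On lattices of dimension $d\ge2$, the worst-case settling time at constant noise is $\exp(\varepsilon^{-d+o(1)})$.

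As an application, a noisy elastic snake whose points have bounded range finds tours of uniformly random cities within a factor $1+\varepsilon$ of optimal, in a time independent of the number of cities.

## 1. Introduction

An analog optimizer is useful only if it keeps working as it grows. Platt and Barr [23] introduced the basic and modified differential multiplier methods (BDMM and MDMM) for the problem

$$\text{minimize } f(x),\qquad\text{subject to } g_\alpha(x)=0,\quad \alpha=1,\dots,m. \tag{1}$$

For non-convex problems, they proved convergence near a constrained minimum and left the global behavior open. They also observed that one choice of parameters served problems of different sizes, notably for an elastic snake that solves the traveling salesman problem.

This paper determines when a global, size-independent guarantee holds for the noisy equations. The answer depends on the wiring. A guarantee holds when deleting a small fraction of the neurons breaks the network into pieces of bounded size. The network is not told about the pieces, and no convexity or constrain qualification is needed.

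Three restrictions apply to the positive results. Some noise is needed, since the deterministic equations can rest at a poor local minimum. The multipliers must be slow. Finally, accuracy is measured per neuron, so a small fraction of the network may be wrong at any moment.

Section 2 reviews earlier work. Section 3 states the algorithm and the main theorems, and section 4 proves them. Section 5 shows that the wiring condition is necessary and finds the settling time on lattices. Section 6 treats the traveling salesman problem and binary decisions.

## 2. Earlier Methods

This section describes three lines of work on which the results build.

### 2.1. Multiplier Methods

Descent in $x$ with ascent in the multipliers goes back to Arrow, Hurwicz and Uzawa [2]. Its global theory is well developed for convex problems [8, 19]. For general non-convex problems, analyses of augmented Lagrangian methods yield first- or second-order stationary points [25], which may be far from optimal. Chamon, Karimi and Korba [6] add noise to the primal–dual equations, with guarantees under convexity or a logarithmic Sobolev inequality. For the networks considered here, the constant in that inequality can diverge with the size.

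### 2.2. Thermal Noise

Slowly cooled diffusions find global minima [11], but the cooling time depends on energy barriers that grow with the network. For translation-invariant lattice systems, Holley [13] and Holley and Stroock [14] used the free energy per site as a Lyapunov function. Their idea, that relaxation per site can occur without global equilibrium, underlies section 4. Related guarantees for slowly mixing chains appear in [21], and in [7] for independent sets in trees. Our setting has no translation invariance, and the multiplier feedback makes the dynamics irreversible.

### 2.3. Partitioning

Lipton and Tarjan [20] and Baker [3] obtain approximation schemes by cutting a planar problem into pieces and solving each piece. Karp [17] does the same for random traveling salesman problems. We use such partitions in the proofs, to analyze equations that never compute them.

## 3. The Multiplier Method on a Locally Connected Network

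### 3.1. Local Problems

Let $G$ be a graph whose $n$ vertices are neurons, with joint state $x\in Q=[-1,1]^n$. Write the objective as a sum $f=\sum_i f_i$, and call the $f_i$ and the $g_\alpha$ *terms*. The *load* $m_v$ is the number of terms that contain neuron $v$. For $A\ge1$, the problem is *$A$-local* on $G$ if:

- the neurons of each term form a nonempty clique of $G$;
- each term is bounded by $A$ in absolute value and is $A$-Lipschitz in each variable;
- $\sum_v m_v^4\le An$.

In particular, there are at most $An$ terms.

A family of graphs is *hyperfinite* if for every $\delta>0$ there is a number $K(\delta)$ with the following property. From each member with $n$ vertices, one can delete at most $\delta n$ vertices and leave components of at most $K(\delta)$ vertices. Examples are planar graphs [20], graphs excluding a fixed minor [1], and lattices of fixed dimension with connections of bounded length.

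### 3.2. The Algorithm

For a penalty strength $c\ge0$, the augmented Lagrangian is

$$L(x,\lambda)=f(x)+\lambda\cdot g(x)+\tfrac c2|g(x)|^2. \tag{2}$$

The network obeys

$$dx=\big(-\nabla_xL(x,\lambda)+e(t)\big)\,dt+\sqrt{2\tau}\,dW,\qquad d\lambda=k\,g(x)\,dt. \tag{3}$$

The state is reflected at the faces of $Q$, and each multiplier saturates at $\pm\Lambda$. Here $W$ is standard Brownian motion, $\tau$ is the temperature, and $k>0$ is the gain. The optional disturbance $e(t)$ is any progressively measurable process, and may model circuit error.

Apart from the noise, the disturbance and the limits, equation (3) is the MDMM, and the case $c=0$ is the BDMM. Limiting the multipliers was already suggested in [23].

Lipschitz terms have derivatives almost everywhere, and we fix bounded Borel versions of them. Since $\lambda$ is a functional of the path of $x$, Girsanov's theorem gives a weak solution when $e=0$, unique in law. The results hold for every weak solution.

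### 3.3. Global Convergence

Define

$$\Gamma(t)=L(x(t),\lambda(t))-\min_{y\in Q}L(y,\lambda(t)),$$

and put

$$a=A(1+\Lambda+cA),\qquad \eta(\tau)=\tau\big(14+aA+\log(1/\tau)\big).$$

Notice that $\eta(\tau)\to0$ as $\tau\to0$.

**Theorem 1.** *Fix a hyperfinite family, $A\ge1$, $c\ge0$, $\Lambda>0$ and $0<\tau\le1$. There are $T_0,k_0>0$, depending only on these data, with the following property. Take any $A$-local problem on a graph of the family, any initial state, any gain $k\le k_0$, and any disturbance with $|e(t)|^2\le k_0^2n$. Then for every $t\ge T_0$,*

$$\mathbb P\big(\Gamma(t)>\eta(\tau)n\big)\le e^{-n},\qquad \mathbb E\,\Gamma(t)\le\eta(\tau)n. \tag{4}$$

The next theorem describes what the multipliers accomplish. Write $\langle\cdot\rangle_T$ for the time average over $[0,T]$, and define

$$D=\max_{\lambda\in[-\Lambda,\Lambda]^m}\ \min_{x\in Q}L(x,\lambda),\qquad J_T=\langle f\rangle_T+\tfrac c2\langle|g|^2\rangle_T+\Lambda\sum_\alpha|\langle g_\alpha\rangle_T|.$$

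**Theorem 2.** *Under the hypotheses of Theorem 1, for every $T>0$, we have $J_T\ge D$ on every path, and*

$$\mathbb E J_T\le D+\eta(\tau)n+\frac{2A(aT_0+\Lambda^2/k)}{T}\,n. \tag{5}$$

Thus for any $\varepsilon>0$, parameters independent of $n$ give $\mathbb EJ_T\le D+\varepsilon n$.

If problem (1) is feasible, with global minimum $f^*$ on $Q$, then $D\le f^*$. Call $\lambda^*\in[-\Lambda,\Lambda]^m$ *exact at strength $c_0$* if

$$f+\lambda^*\cdot g+\tfrac{c_0}2|g|^2\ge f^*\quad\text{on }Q.$$

If such a multiplier exists and $c>c_0$, then $D=f^*$ and $J_T\ge f^*+\frac{c-c_0}2\langle|g|^2\rangle_T$. Hence

$$\mathbb E\langle f\rangle_T\le f^*+\varepsilon n,\qquad \mathbb E\langle|g|^2\rangle_T\le\frac{2\varepsilon n}{c-c_0}. \tag{6}$$

Both errors per neuron can be made arbitrarily small while the penalty strength stays fixed.

## 4. Why the Network Finds the Global Minimum

We first freeze the multipliers and show that, after a bounded time, the law of the state is dominated by the Gibbs measure up to a factor $e^{2n}$ in $L^2$. At low temperature, poor states are rare enough to overcome this factor. We then release the multipliers.

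Fix $\lambda^\circ$ and let $U=L(\cdot,\lambda^\circ)$. Each term of $U$, including each $\lambda^\circ_\alpha g_\alpha+\frac c2g_\alpha^2$, is bounded by $a$ and is $a$-Lipschitz in each variable. In particular, $|\partial_vU|\le am_v$. Let $u$ be the uniform probability measure on $Q$, and let $\pi\propto e^{-U/\tau}u$.

Write $\operatorname{Ent}_\mu(h)=\int h\log h\,d\mu-\int h\,d\mu\,\log\int h\,d\mu$. A measure $\mu$ has *log-Sobolev constant* $\kappa$ if $\operatorname{Ent}_\mu(h^2)\le\kappa\int|\nabla h|^2d\mu$ for all $h$. We use four standard facts [4, chapter 5].

1. The uniform measure on an interval of length $s$ has constant $s^2/4$.
2. A product of measures with constant $\kappa$ has constant $\kappa$.
3. Multiplying the density by $e^{-\psi}$ multiplies the constant by at most $e^{\sup\psi-\inf\psi}$ [15].
4. Suppose that $\operatorname{Ent}_\pi(h^2)\le\kappa\int|\nabla h|^2d\pi+b\int h^2d\pi$. Then the diffusion semigroup with Dirichlet form $\tau\int|\nabla h|^2d\pi$ satisfies [12]

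$$\|P_th\|_q\le e^{b(1/p-1/q)}\|h\|_p,\qquad q-1=(p-1)e^{4\tau t/\kappa},\quad p>1. \tag{7}$$

We call $b$ the *defect*.

### 4.1. The Cost of a Separator

**Lemma 1.** *Let $S$ be a set of neurons such that $\pi(\cdot\mid x_S)$ has log-Sobolev constant $\kappa$ for every $x_S$. Then*

$$\operatorname{Ent}_\pi(h^2)\le(\kappa+2)\int|\nabla h|^2d\pi+b_S\int h^2d\pi,\qquad b_S=\frac{(a+2)^2}{\tau}\sum_{v\in S}(1+m_v^2). \tag{8}$$

*Proof.* Normalize $h$ so that $\rho=h^2\pi$ is a probability measure. Let $H$ denote relative entropy, and let the subscript $S$ denote marginals. The chain rule gives

$$\operatorname{Ent}_\pi(h^2)\le\kappa\int|\nabla h|^2d\pi+H(\rho_S\mid\pi_S).$$

Changing $x_S$ changes $U$ by at most $2a\sum_Sm_v$. Therefore

$$H(\rho_S\mid\pi_S)\le H(\rho_S\mid u_S)+\frac{2a}\tau\sum_{v\in S}m_v.$$

Divide each coordinate in $S$ into $\lceil1/\tau\rceil$ equal intervals. Each resulting box has log-Sobolev constant $\tau^2$, and the choice of box contributes at most $|S|\log(2/\tau)$ to the entropy. Put $w=h\,(d\pi/du)^{1/2}$, so that $\rho=w^2u$. By convexity of the entropy,

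$$H(\rho_S\mid u_S)\le\int\operatorname{Ent}_{u_S}(w^2)\,du_{S^c}\le\tau^2\int|\nabla_Sw|^2du+|S|\log(2/\tau).$$

Finally,

$$\tau^2\int|\nabla_Sw|^2du=\int\big|\tau\nabla_Sh-\tfrac12h\nabla_SU\big|^2d\pi\le2\int|\nabla h|^2d\pi+\frac{a^2}2\sum_{v\in S}m_v^2.$$

Adding these bounds, and using $m_v\le m_v^2$ and $\log(2/\tau)\le2/\tau$, gives (8). ∎

Now choose $S$. Take a set of at most $\delta n$ neurons supplied by hyperfiniteness, and add all neurons of load greater than $R=(A/\delta)^{1/4}$. Then $|S|\le2\delta n$, and the Cauchy–Schwarz inequality gives $\sum_Sm_v^2\le n\sqrt{2\delta A}$. Fix $\delta$, depending only on $A,a,\tau$, so that $b_S\le n$.

The neurons of a term that lie outside $S$ belong to a single component of $G-S$. Hence $\pi(\cdot\mid x_S)$ is a product over components, each of which meets at most $RK(\delta)$ terms. Facts 1–3 show that (8) holds with

$$\kappa=\exp\big(2aRK(\delta)/\tau\big),\qquad b_S\le n. \tag{9}$$

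### 4.2. Frozen Multipliers

Put

$$\gamma=1+\frac{2aA}\tau+\frac{a^2A}{2\tau^2},\qquad T_0=\frac1\tau+\frac{(\kappa+2)\log\gamma}{4\tau},\qquad k_0=\frac{\tau}{2A^3T_0^2}. \tag{10}$$

Let $\mathbb P^\circ$ be the law of (3) with $\lambda\equiv\lambda^\circ$ and $e=0$.

**Lemma 2.** *Suppose that (8) holds with $b_S\le n$. Then for every starting point and every Borel set $B\subset Q$,*

$$\mathbb P^\circ(x(T_0)\in B)\le e^{2n}\pi(B)^{1/2}.$$

*Proof.* We may take $U$ smooth. Indeed, extending each term evenly to a periodic function and mollifying it preserves locality and all bounds. The gradients converge almost everywhere, so the laws converge in total variation by Girsanov's theorem.

We use the following form of that theorem. If an added drift $\theta$ satisfies $\int|\theta|^2dt\le2\tau I$ for a constant $I$, then the likelihood ratio has second moment at most $e^I$.

At time $1/\tau$, each coordinate of the reflected process without drift has density at most $1+2\sum_{j\ge1}e^{-j^2\cdot2.4}<2$ with respect to the uniform measure, by its cosine expansion. Also, $|\nabla U|^2\le a^2An$ and $d\pi/du\ge e^{-2aAn/\tau}$. Thus the density $h$ of $x(1/\tau)$ with respect to $\pi$ satisfies

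$$\|h\|_2^2\le 2^n\,e^{a^2An/(2\tau^2)}\,e^{2aAn/\tau}\le e^{\gamma n}.$$

Take $p=1+1/\gamma$. Since $\|h\|_1=1$, interpolation gives $\|h\|_p\le\|h\|_2^{2(p-1)/p}\le e^n$. In the remaining time $T_0-1/\tau$, inequality (7) raises the exponent from $p$ to $2$, at the cost of a factor at most $e^n$. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.3. Moving Multipliers

*Proof of Theorem 1.* Condition on the past at time $t-T_0$, and take $\lambda^\circ=\lambda(t-T_0)$. During the next $T_0$ time units, each multiplier moves by at most $k_0AT_0$. The true drift therefore differs from $-\nabla U$ by a vector $\theta$ with

$$|\theta|^2\le2(k_0A^2T_0)^2\sum_vm_v^2+2k_0^2n\le4k_0^2A^5T_0^2n.$$

By (10), $\int|\theta|^2dt\le2\tau n$ over this interval. Girsanov's theorem, the Cauchy–Schwarz inequality and Lemma 2 give

$$\mathbb P(x(t)\in B)\le e^{n/2}\,\mathbb P^\circ(x(T_0)\in B)^{1/2}\le e^{2n}\pi(B)^{1/4}. \tag{11}$$

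There is a box of side $\tau$ in $Q$ with a corner at a minimizer of $U$. It has uniform measure $(\tau/2)^n$, and $U\le\min U+\tau aAn$ on it. Consequently,

$$\pi(U>\min U+y)\le\exp\big(-y/\tau+n(aA+\log(2/\tau))\big). \tag{12}$$

Moreover, $|L(\cdot,\lambda(t))-U|\le k_0A^3T_0n\le\tau n/2$. Combining this bound with (11) and (12) yields, for all $s\ge0$,

$$\mathbb P\big(\Gamma(t)>(\eta(\tau)-4\tau)n+s\big)\le e^{-s/(4\tau)}.$$

Taking $s=4\tau n$ proves the first part of (4). Integrating over $s$ proves the second. ∎

*Proof of Theorem 2.* By definition, $J_T=\max_\mu\langle L(x,\mu)\rangle_T$, where $\mu$ ranges over $[-\Lambda,\Lambda]^m$. Hence $J_T\ge D$.

For the upper bound, we use the regret estimate of projected gradient ascent [26]. Saturation cannot increase the distance to $\mu$, so

$$\frac d{dt}\,\tfrac12|\lambda-\mu|^2\le k(\lambda-\mu)\cdot g=k\big(L(x,\lambda)-L(x,\mu)\big).$$

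Integrate, and use $|\lambda(0)-\mu|^2\le4\Lambda^2An$ and $L(x,\lambda)\le D+\Gamma$. Maximizing over $\mu$ gives

$$J_T\le D+\langle\Gamma\rangle_T+\frac{2\Lambda^2An}{kT}.$$

Before time $T_0$ we have $\Gamma\le2aAn$, and afterwards Theorem 1 applies. ∎

## 5. Limits of the Method

This section shows that neither the wiring condition nor the exponential dependence on the accuracy is an artifact of the proof. Throughout, $e=0$.

### 5.1. The Wiring Must Be Hyperfinite

Consider the problem of making neighboring bits agree:

$$f=\sum_{vw\in E(G)}(x_v-x_w)^2,\qquad g_v=1-x_v^2. \tag{13}$$

On graphs of bounded degree, it is $A$-local for a fixed $A$, and $D=f^*=0$. For $\Lambda\ge1$, we have $J_T\ge\langle f+\sum_vg_v\rangle_T$. The next theorem therefore shows that the conclusion of Theorem 2 characterizes hyperfiniteness among bounded-degree families.

**Theorem 3.** *Suppose that a family of graphs has degrees at most $\Delta$ and is not hyperfinite. There is an $\varepsilon>0$ with the following property. For every choice of $c,k,\Lambda,\tau,T$, the family contains a graph on which the network for (13), started at $x=0$, $\lambda=0$, satisfies*

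$$\mathbb E\Big[f(x(t))+\sum_vg_v(x(t))\Big]\ge\varepsilon n\qquad\text{for all }t\le T.$$

The proof turns local agreement into a partition. This principle appears in the work of Hutchcroft, Rospuskova and Tamuz on coordination games [16], and is related to the correlation bounds of Lyons and Nazarov [22].

*Proof.* Choose $\delta>0$ for which no $K(\delta)$ exists. Choose $\varepsilon$ with $2\sqrt{\Delta\varepsilon}+5\Delta\varepsilon\le\delta$. Suppose that, for some parameters, every graph of the family violates the conclusion at some time $t\le T$.

Let $Z_v$ be the value of neuron $v$ at time $t$ when the network is run, with the same noises, on the ball of radius $r$ about $v$. The drift at a vertex is Lipschitz in the variables at that vertex and its neighbors, with a constant $C$ independent of $G$. Reflection does not increase the difference between two solutions. Iterating the resulting integral inequality inward from the boundary of the ball gives

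$$|x_v(t)-Z_v|\le(2+2\Lambda)\frac{(CT)^r}{r!}\le\varepsilon$$

for an $r$ independent of $G$. By our supposition and the Cauchy–Schwarz inequality,

$$\sum_{vw\in E(G)}\|Z_v-Z_w\|_2\le(\sqrt{\Delta\varepsilon}+\Delta\varepsilon)n,\qquad\sum_v(1-\mathbb EZ_v^2)\le3\varepsilon n. \tag{14}$$

Reversing all the noises reverses $Z_v$, so $\mathbb EZ_v=0$.

Reveal the independent noises one vertex at a time. Let $d_zZ_v$ be the martingale increment of $Z_v$ when vertex $z$ is revealed. Then

$$\mu_v(z)=\|d_zZ_v\|_2^2+\mathbf 1_{z=v}\,(1-\mathbb EZ_v^2)$$

is a probability distribution supported within distance $r$ of $v$. Orthogonality of the increments and the Cauchy–Schwarz inequality give

$$\|\mu_v-\mu_w\|_1\le2\|Z_v-Z_w\|_2+(1-\mathbb EZ_v^2)+(1-\mathbb EZ_w^2).$$

By (14), the sum of these distances over all edges is at most $\delta n$.

We now use correlated sampling [18]. Draw independent pairs $(z_i,s_i)$, with $z_i$ a uniform vertex and $s_i$ uniform in $[0,1]$. Label $v$ by the first $z_i$ for which $s_i\le\mu_v(z_i)$. The labels of $v$ and $w$ differ with probability at most

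$$1-\frac{\sum_z\min(\mu_v(z),\mu_w(z))}{\sum_z\max(\mu_v(z),\mu_w(z))}\le\|\mu_v-\mu_w\|_1.$$

Some labeling therefore has at most $\delta n$ edges with unequal labels. Delete one endpoint of each such edge. Every remaining component has a single label, so it has at most $(\Delta+1)^r$ vertices. This contradicts the choice of $\delta$. ∎

### 5.2. The Settling Time on a Lattice

Call an $A$-local problem a *lattice problem* if its neurons sit at points of $\mathbb Z^d$, with at most $A$ at each point, every term has diameter at most $A$, and every load is at most $A$.

**Theorem 4.** *Fix $d\ge2$, $A\ge(2d+1)^4$, $c$ and $\Lambda$. There is a constant $C$ such that the following hold for all small $\varepsilon>0$.*

*(a) For suitable $\tau$ and $k$, we have $\mathbb EJ_T\le D+\varepsilon n$ for every lattice problem, every initial state, and every $T\ge\exp\big(C(\varepsilon^{-1}\log\varepsilon^{-1})^d\big)$.*

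*(b) There is a lattice problem such that, for every constant $\tau>0$, every $k$, and every $T\le\exp(\varepsilon^{-d}/C)$, some initial state gives $\mathbb EJ_T\ge D+\varepsilon n$.*

*Proof of (a).* Cut the lattice into cubes of side $\ell$, and let $S$ consist of the neurons within distance $A$ of a cutting hyperplane. For some translate of the cuts, $|S|=O(n/\ell)$. Thus $b_S\le n$ for a power of two $\ell=O(1/\tau)$.

Given $x_S$, the cubes are independent. A cube of side $s$ splits into $2^d$ independent cubes when $O(s^{d-1})$ terms are deleted. Apply facts 2 and 3 for $s=\ell,\ell/2,\dots,1$. Since $d\ge2$, this gives

$$\log\kappa=O(\ell^{d-1}/\tau)=O(\tau^{-d}).$$

Use this $\kappa$ in (10). Take $k=k_0$, and let $\tau$ be a small multiple of $\varepsilon/\log\varepsilon^{-1}$. The claim follows from (5). ∎

*Proof of (b).* The example is a ferromagnet in a weak field, the standard model of slow nucleation [24]. It has no constraints. On $\{1,\dots,\ell\}^d$, with $\ell\ge2$ and $n=\ell^d$, let

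$$f=\sum_{v\sim w}|x_v-x_w|+2\sum_v(1-|x_v|)+\frac1{8\ell}\sum_v(1-x_v).$$

Then $D=0$ and $J_T=\langle f\rangle_T$. Put $\tau_1=1/(4\ell(d+4))$.

First suppose that $\tau>\tau_1$, and start from the stationary measure $\pi$. The logarithm of each conditional density of $x_v$ is Lipschitz with constant $(2d+3)/\tau_1$. That density is therefore $O(\ell)$, which implies $\mathbb E(1-|x_v|)\ge c_d/\ell$ for some $c_d>0$.

Next suppose that $\tau\le\tau_1$, and let $\sigma=\sum_vx_v$. Joining pairs of sites by paths that change one coordinate at a time shows that

$$\sum_v|x_v-\sigma/n|\le\ell\sum_{v\sim w}|x_v-x_w|.$$

Hence $f\ge n/(2\ell)+\sum_v(1-|x_v|)$ wherever $|\sigma|\le1$. On the box $[-1,-1+\tau]^n$, we have $f\le n/(4\ell)+(d+2)\tau n$. Integrating these bounds gives

$$\frac{\pi(|\sigma|\le1)}{\pi(\sigma\le-1)}\le\frac{(2\tau)^ne^{-n/(2\ell\tau)}}{\tau^ne^{-n/(4\ell\tau)-(d+2)n}}\le e^{-n}.$$

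Let $\phi=\min(1,\max(0,-\sigma))$. For the stationary reversible process,

$$\mathbb E\big(\phi(x(t))-\phi(x(0))\big)^2\le2t\tau\int|\nabla\phi|^2d\pi\le2t\tau n\,\pi(|\sigma|\le1).$$

Starting from $\pi(\cdot\mid\sigma\le-1)$, we obtain $\mathbb P(\sigma(t)\ge0)\le2t\tau ne^{-n}\le\frac12$ for $t\le e^{n/2}$. When $\sigma<0$, we have $f\ge n/(8\ell)$.

After decreasing $c_d$, both cases give $\mathbb Ef(x(t))\ge c_dn/\ell$ for all $t\le\exp(\ell^d/2)$. Take $\ell=\lfloor c_d/\varepsilon\rfloor$. For each $T$, some initial point does at least as badly as the average over the initial distribution. ∎

## 6. Examples

Both examples use the basic method, with $c=0$ and $e=0$. Their constraint functions are nonnegative. Writing $F=f+\Lambda\sum_\alpha g_\alpha$, we therefore have

$$J_T=\langle F\rangle_T,\qquad D=\min F. \tag{15}$$

### 6.1. Random Planar Traveling Salesman

An elastic snake is a closed chain of points that is pulled toward the cities [9, 23]. Let the cities $y_1,\dots,y_N$ be independent and uniform in a square of side $\sqrt N$, and let OPT be the length of the shortest tour.

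Fix parameters $\ell$ and $B$. Divide the square into $q^2$ equal cells, where $q=2\lfloor\sqrt N/(2\ell)\rfloor$. The side $\ell'$ of a cell lies in $[\ell,2\ell]$ for large $N$, and tends to $\ell$. Since $q$ is even, there is a closed meander through adjacent cells that visits each cell once.

The snake has $M=Bq^2$ points $p_1,\dots,p_M$. Following the meander, assign $B$ consecutive points to each cell, and call the center of that cell their *home*. Each coordinate of a point ranges within $2\ell$ of its home value. This layout does not depend on the positions of the cities. The problem is

$$f=\frac M{2N}\sum_i|p_{i+1}-p_i|^2,\qquad g_j=\min_i|p_i-y_j|,\qquad\Lambda=3. \tag{16}$$

Thus city $j$ pulls the nearest point of the snake with force $\lambda_j$. This snake differs from that of [23] in its noise, its limits, and its use of one scalar constraint per city.

Read out a tour by visiting the cities in the order of their nearest points, breaking ties arbitrarily. Let $\operatorname{Tour}(p)$ be its length.

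**Theorem 5.** *For every $\varepsilon>0$ there are $\ell,B,\tau,k,T$, independent of $N$, such that the following holds for all large $N$. From any initial state within the limits, the snake (3), (16) satisfies*

$$\langle\operatorname{Tour}\rangle_T\le(1+\varepsilon)\,\mathrm{OPT}$$

*with probability at least $1-\varepsilon$ over the cities and the noise.*

*Proof.* We use two classical results. Any $s$ points in the unit square have a tour of length at most $\sqrt{2s}+4$ [10]. For $s$ independent uniform points, the shortest tour divided by $\sqrt s$ converges in probability to a constant $\beta>0$ [5]. The first result shows that $\beta\le\sqrt2$ and that all moments converge too. Fix a small $\delta>0$.

*The problem is local.* Every city is within $5\ell$ of the points assigned to its own cell. Its nearest point therefore has a home within $8\ell$ of the city. Connect two coordinates whenever their homes are within $16\ell$. This is a lattice wiring of bounded range, so it is hyperfinite.

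Each load is at most two plus a binomial variable of bounded mean. By Markov's inequality, the problem is $A$-local with probability at least $1-\delta$, where $A$ depends only on $\ell,B,\delta$. Rescaling the coordinates to $[-1,1]$ changes the time and the gain by constant factors. There are $n=2M=O(N)$ neurons. On this event, Theorem 2 supplies $\tau,k,T$, independent of $N$, such that

$$\mathbb E\big[\langle F\rangle_T\mid\text{cities}\big]\le D+\delta N. \tag{17}$$

*The energy bounds the tour.* Let $s$ be the length of the snake. The triangle inequality gives $\operatorname{Tour}\le s+2\sum_jg_j$. The Cauchy–Schwarz inequality gives $f\ge s^2/(2N)\ge\beta s-\beta^2N/2$. Since $2\beta\le3$,

$$\beta\,\mathrm{OPT}\le\beta\operatorname{Tour}\le F+\beta^2N/2. \tag{18}$$

*The minimum energy is small.* We adapt Karp's construction [17]. Suppose that a cell contains $\nu$ cities. Follow a shortest closed tour from its center through those cities, and then go to the center of the next cell. This path has at most $\nu+2$ segments. Let $Y$ be its length.

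If $\nu+2\le\delta B$, divide each segment into as few equal pieces as possible of length at most $Y/((1-\delta)B)$. There are at most $B$ pieces. Put the cell's points at their starting points, repeating points if necessary. All points are within range, and every city of the cell is visited. The contribution to $F$ is at most

$$\frac{B}{2\ell'^2}\cdot\frac{Y^2}{(1-\delta)B}=\frac{Y^2}{2(1-\delta)\ell'^2}.$$

Otherwise, space the points evenly between the two centers. The springs obey the same bound, since $Y\ge\ell'$, and the cities contribute at most $3\ell'\nu$. Summing over the $N/\ell'^2$ cells gives

$$\frac{\mathbb ED}N\le\frac{\mathbb EY^2}{2(1-\delta)\ell'^4}+\frac3{\ell'}\,\mathbb E\big[\nu\,\mathbf 1_{\nu+2>\delta B}\big].$$

As $N\to\infty$, the count $\nu$ converges with all its moments to a Poisson variable of mean $\ell^2$. If we then let $\ell\to\infty$, the two classical results give $\mathbb EY^2/\ell'^4\to\beta^2$. Choosing first $\ell$ and then $B$ large, we obtain

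$$\mathbb ED\le(\beta^2/2+O(\delta))N. \tag{19}$$

*Conclusion.* By (18), the variable $D+\beta^2N/2-\beta\,\mathrm{OPT}$ is nonnegative. Since $\mathbb E\,\mathrm{OPT}/N\to\beta$, its mean is $O(\delta N)$ by (19). Equations (17) and (18) now show that the nonnegative variable $\langle\operatorname{Tour}\rangle_T-\mathrm{OPT}$, restricted to the locality event, has mean $O(\delta N)$. The implied constants are absolute. Finally, $\mathrm{OPT}\ge\beta N/2$ with probability tending to one. Markov's inequality proves the theorem when $\delta$ is a small multiple of $\varepsilon^2$. ∎

### 6.2. Binary Decisions

Let $f$ be a local objective on a hyperfinite family, with Lipschitz constant at most $\Lambda$ in each coordinate. Examples are the multilinear energies of binary image restoration, and of maximum cut on planar graphs of bounded degree. Impose the constraints $g_v=1-x_v^2=0$.

Rounding moves $x_v$ by $1-|x_v|\le g_v$, so $f(\operatorname{sign}x)\le F(x)$. Hence $D$ equals the minimum $f^*$ over bit vectors. Theorem 2 and equation (15) give

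$$\mathbb E\langle f(\operatorname{sign}x)\rangle_T\le f^*+\varepsilon n,$$

with parameters and time independent of $n$. Because the initial state is arbitrary, new data can be applied without resetting the network.

## 7. Conclusions

With weak noise and slow, bounded multipliers, the differential multiplier methods optimize globally, to any accuracy per neuron, on every hyperfinite wiring. The parameters depend on the accuracy and on local properties of the problem, but not on its size. On any other bounded-degree family, such a guarantee already fails for the problem of making neighboring bits agree.

The guarantee is expensive in the accuracy, and Theorem 4 shows that this cost is unavoidable in the worst case at constant temperature. The theorems do not cover fast multipliers. The snake result concerns random cities and points of bounded range, and gives no worst-case approximation ratio. Whether an unconfined snake started from a circle also approaches the optimal tour length remains open.
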